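# Convergence of order two to stationary shapes for Newton's method with approximate normal functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyse Sturm's shape Newton method, which solves the Newton equation in a span of approximate normal functions. The known convergence theorem makes assumptions on all iterates, and its superlinear rate presupposes that the limit is stationary. We show that in this case the rate is in fact quadratic, that otherwise it can be exactly linear, and that an explicit correction restores quadratic convergence.

Our main result turns stationarity of the limit into a conclusion. Near a smooth nondegenerate stationary shape, unmodified Newton steps on successively finer point sets converge to this exact shape in the Micheletti metric. The R-order is $2-O(1/N)$ for a fixed kernel of sufficiently large smoothness $N$, and two for kernels of increasing smoothness. If the refinement stops at spacing $h$, then the remaining error and the contraction factor are both $O(h^{N-c})$, with $c$ independent of $N$. Saddle points and mildly ill-posed problems are included. For Sturm's model problem we also obtain superlinear convergence to the exact shape with the $C^2$ Wendland kernel.

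## Introduction

The Hessian of a shape function $J$ at a stationary shape vanishes on tangential vector fields. A discrete Newton method therefore needs trial fields that are close to normal. Sturm [17] proposed the *approximate normal functions* $\kappa(x_i-\cdot)\nu(x_i)$, where $\kappa$ is a positive definite kernel and the points $x_i$ move with the boundary.

His main result [17, Theorem 4.2] imposes four conditions (A1)–(A4) along the whole iteration, among them bounded inverses of the discrete Hessians and a contraction condition. It yields convergence to a shape at which $DJ$ annihilates the finitely many basis functions. The rate is superlinear if $DJ$ happens to vanish completely there. The theorem does not say when the conditions hold or how far the limit is from a stationary shape, and [17] concludes that quadratic convergence is lost in general.

In this paper we assume that the Hessian is locally Lipschitz, and we impose nondegeneracy at one shape only. We prove the following.

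- For a fixed number of points we identify the asymptotic iteration matrix. The superlinear case of [17] is quadratic, and a corrected method is quadratic also when the limit is not stationary (Theorem 3.1).
- If the points are refined after each step, the shapes converge to the exact stationary shape, with R-order up to two (Theorem 3.4).
- If the refinement stops at spacing $h$, the original iteration contracts by a high power of $h$, and its limit has a comparable accuracy. This regime is reached in $O(\log\log(1/h))$ steps from a neighbourhood independent of $h$ (Theorem 3.5).

The last two results require very smooth kernels; our threshold is explicit but large. The kernel and the model problem used in the experiments of [17] are treated by a separate argument (Theorem 4.2).

Schulz [16] analysed Newton's method on a shape manifold. Schmidt and Schulz [15] use a pseudoinverse of the Hessian, assuming closed range in a Hilbert space in which the objective is differentiable. We need no such assumption: differentiability is measured in $C^\ell$ and nondegeneracy in $H^{-s}$. Paganini and Sturm [13] constructed weakly normal kernel fields and investigated their effect on Newton rates. Eppler, Harbrecht and Schneider [2] proved error estimates for Ritz–Galerkin solutions in a fixed parametrisation. In our setting the trial space depends on the iterate, and controlling this dependence is the main difficulty.

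The use of one small low norm and one growing high norm goes back to Nash and Moser [10]. Jerome [9] coupled such an iteration to the mesh size. Theorem 4.2 adapts the multilevel kernel method of [3, 19]. Approximation and inverse estimates for kernels on a fixed smooth manifold, related to Lemmas 2.2 and 2.3, can be found in [4, 5].

**Structure of the paper.** Section 1 collects facts on transformations and shape derivatives. In Section 2 we estimate approximate normal functions uniformly on perturbed boundaries. Section 3 contains the convergence analysis, and Section 4 the applications. Two auxiliary lemmas are proved in the appendix.

## 1 Transformations and shape derivatives

This section fixes the notation and the assumptions on $J$.

### 1.1 Function spaces and the metric group

Let $d\ge2$. We write $\|\cdot\|_r$ for the $C^r$ norm, on $\mathbf R^d$ or on a smooth closed hypersurface $\Gamma$, and $|f|_t=\|(1-\Delta_\Gamma)^{t/2}f\|_{L^2(\Gamma)}$. The map $t\mapsto|f|_t$ is logarithmically convex, and
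$$\|f\|_i\lesssim\|f\|_0^{1-i/r}\|f\|_r^{i/r},\qquad 0\le i\le r.\tag{1.1}$$

The Micheletti group $\mathcal F$ consists of the diffeomorphisms $F$ of $\mathbf R^d$ such that $F^{\pm1}-\mathrm{Id}$ and their first derivatives are bounded and uniformly continuous. Its metric $d_{\mathcal F}$ is complete and right-invariant, and $d_{\mathcal F}(\mathrm{Id},\mathrm{Id}+g)\lesssim\|g\|_1$ for small $g$; see [1, Chapter 3] and [17, Lemma 1.4].

Let $F_{k+1}=(\mathrm{Id}+g_k)\circ F_k$ with $\sum\|g_k\|_r$ small, $r\ge1$. By the chain rule and induction, $F_k$ has a limit $F_\infty$, and
$$\|F_{k'}\circ F_k^{-1}-\mathrm{Id}\|_r+d_{\mathcal F}(F_k,F_{k'})\lesssim\sum_{k\le i<k'}\|g_i\|_r,\qquad k\le k'\le\infty.\tag{1.2}$$

**Definition 1.1.** Let $\ell\ge1$ be an integer. We call $J$ *$\ell$-regular* at $\omega$ if $U\mapsto J((\mathrm{Id}+U)(\omega))$ has a Lipschitz continuous second Fréchet derivative near $0$ in $C^\ell$. Its first two derivatives at $0$ are the shape derivative $DJ(\omega)$ and the domain Hessian $\mathfrak D^2J(\omega)$.

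### 1.2 Normal graphs

Let $\Omega_*$ be a bounded domain with $C^\infty$ boundary $\Gamma$ and outer normal $\nu$. For small $u\in C^1(\Gamma)$ put $\Phi=\mathrm{id}+u\nu$. Let $\Omega_u$ be the domain bounded by $\Phi(\Gamma)$, and $\nu_u(x)$ its outer normal at $\Phi(x)$.

**Lemma 1.2.** *If $\|u\|_\ell+\|g\|_\ell$ is small, then $(\mathrm{Id}+g)(\Omega_u)=\Omega_{u^+}$, where*
$$\|u^+\|_\ell\lesssim\|u+\nu\cdot(g\circ\Phi)\|_\ell+(\|u\|_\ell+\|g\|_\ell)^2,\qquad\|u^+\|_r\le C_r(1+\|u\|_r+\|g\|_r)\quad(r\ge\ell).$$

*Proof.* Let $b$ be the signed distance to $\Gamma$ and $\pi$ the projection onto $\Gamma$. Put $z=u\nu+g\circ\Phi$ and $\Psi=\mathrm{id}+z$. The map $\pi\circ\Psi$ is $C^1$-close to the identity, and
$$u^+=(b\circ\Psi)\circ(\pi\circ\Psi)^{-1},\qquad b\circ\Psi=\nu\cdot z+R(\cdot,z)[z,z]\tag{1.3}$$
with a smooth $R$. This gives the first bound. The second follows from the estimates $\|f\circ G\|_r\lesssim\|f\|_r+\|f\|_1\|G\|_r$ and $\|G^{-1}\|_r\lesssim1+\|G\|_r$, valid for $G$ $C^1$-close to the identity [7, Appendix A]. ∎

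### 1.3 Nondegenerate stationary shapes

For $C^1$-small $U$, the set $(\mathrm{Id}+U)(\Omega_*)$ depends only on $z=U|_\Gamma$. We denote its value under $J$ by $j(z)$. The shape derivative and the domain Hessian at this set are $j'(z)[X\circ\Psi]$ and $j''(z)[X\circ\Psi,Y\circ\Psi]$, where $\Psi=\mathrm{id}+z$. The boundary Hessian at $\Omega_*$ is $a(v,w)=j''(0)[v\nu,w\nu]$.

**Assumption 1.3.** $J$ is $\ell$-regular at $\Omega_*$ and $DJ(\Omega_*)=0$. There are an integer $s\ge0$, a constant $c>0$ and a linear operator $P$, with $\|Pv\|_r\le C_r|v|_{-s}$ for every $r$, such that
$$a(v,v+Pv)\ge c|v|_{-s}^2\qquad\text{for all }v\in C^\ell(\Gamma).$$

For a coercive Hessian one takes $P=0$. The operator $P$ allows finitely many negative directions.

**Lemma 1.4.** *Under Assumption 1.3 we have $|a(v,w)|\lesssim\|v\|_\ell\|w\|_\ell$ and, for small $z$,*
$$|j''(z)[w,\psi]-a(w\cdot\nu,\psi\cdot\nu)|\lesssim\|z\|_\ell\|w\|_\ell\|\psi\|_\ell,\qquad|j'(z)[\psi]-a(z\cdot\nu,\psi\cdot\nu)|\lesssim\|z\|_\ell^2\|\psi\|_\ell.$$

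*Proof.* By Taylor's formula it suffices to verify the known fact [12] that $j''(0)$ vanishes on tangential fields $Z$. Let $z$ and $Z$ be smooth. Composing $\mathrm{id}+z$ with the flow of $Z$ does not change the shape, so $j'(z)[Z+\partial z\,Z]=0$. Differentiating at $z=0$ and using $j'(0)=0$ gives $j''(0)[\cdot,Z]=0$. The general case follows by density. ∎

## 2 Approximate normal basis functions on perturbed boundaries

We show that a combination of approximate normal functions is controlled by its normal component. The essential point is that the power of $h$ lost in low norms does not depend on the smoothness of the kernel.

### 2.1 Kernels and point sets

**Definition 2.1.** Let $N\ge2$ be even. A compactly supported positive definite function $\kappa^\circ(x)=\phi(|x|)$ on $\mathbf R^d$ is a *kernel of order $N$* if:

- $\phi\in W^{N+d,\infty}(0,\infty)$, and $\phi$ is $C^\infty$ on some interval $[0,r_0]$;
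- the first nonvanishing odd derivative of $\phi$ at $0$ has order $N+1$.

Such a kernel belongs to $W^{N+1,\infty}(\mathbf R^d)$. Examples are the Wendland functions $\phi_{2d-2,N/2}$ with any support radius [18, Chapter 9]. For $d=2$ these are the usual Wendland kernels.

We put
$$p=d+\ell+s\ge3,\qquad m=\frac{N+d}2,\qquad\lambda=\ell+\frac d2,\qquad q=\lambda+s\le p-1,$$
and assume $N>100p$ in this section. Note that $\|v\|_\ell\lesssim|v|_\lambda$ and $d+2q=2p$.

A finite subset of a surface is *$h$-regular* if its points have mutual distance at least $h/\rho$ and every point of the surface lies within $\rho h$ of it. Here $\rho$ is any fixed constant. Constants in $\lesssim$ may depend on $J,\Omega_*,\kappa^\circ,N,\rho$, but not on $h$, the points or $u$. All statements are meant for sufficiently small $h$.

The kernel $\kappa$ is either $\kappa^\circ$ or the *mollified kernel* $\kappa^\circ*\eta_\epsilon*\eta_\epsilon$. Here $\epsilon=h^p$, $\eta_\epsilon=\epsilon^{-d}\eta(\cdot/\epsilon)$, and $\eta\in C_c^\infty$ is real and radial, with integral one and vanishing moments of orders $1,\dots,N$. The mollified kernel is smooth, radial, compactly supported and positive definite, and it satisfies $\|\kappa\|_{N+2}\lesssim h^{-p}$. In both cases
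$$\|\kappa-\kappa^\circ\|_i\lesssim h^{p(N+1-i)},\qquad0\le i\le N.\tag{2.1}$$

Let $\{x_1,\dots,x_n\}\subset\Gamma$ be $h$-regular. Let $\mathcal M$ be the space of measures $\mu=\sum c_i\delta_{x_i}$, with $\|\mu\|_{\rm var}=\sum|c_i|$. The next two lemmas are proved in the appendix.

**Lemma 2.2.**

*(a) $\|\mu\|_{\rm var}\lesssim h^{-t}|\mu|_{-t}$ and $|\mu|_{-r}\lesssim h^{r-t}|\mu|_{-t}$ for $\mu\in\mathcal M$ and $d\le r\le t$.*

*(b) If $f\in H^m(\Gamma)$ vanishes at all $x_i$, then $|f|_t\lesssim h^{m-t}|f|_m$ for $0\le t\le m$.*

*(c) For $\xi\in H^{-t}(\Gamma)$, $0\le t\le m$, there is $\mu\in\mathcal M$ with $|\xi-\mu|_{-m}\lesssim h^{m-t}|\xi|_{-t}$ and $\|\mu\|_{\rm var}\lesssim h^{-t}|\xi|_{-t}$.*

**Lemma 2.3.** *The operator*
$$L\mu(y)=\int_\Gamma\kappa^\circ(x-y)\,\nu(x)\cdot\nu(y)\,d\mu(x)$$
*is an isomorphism $H^{t-2m}(\Gamma)\to H^t(\Gamma)$ for $0\le t\le2m$, and $\langle\mu,L\mu\rangle\gtrsim|\mu|_{-m}^2$.*

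### 2.2 Stability and interpolation

Let $u\in C^N(\Gamma)$ satisfy
$$\|u\|_{N-11p}\le h^{d+2}.\tag{2.2}$$
The approximate normal space $V$ of $\Omega_u$ with points $\Phi(x_i)$ consists of the fields
$$K\mu=\int\kappa(\Phi(x)-\cdot)\,\nu_u(x)\,d\mu(x),\qquad\mu\in\mathcal M.$$
For any field $g$ we write $v_g=\nu\cdot(g\circ\Phi)$ and $[g]=|v_g|_{-s}$. We put $L_u\mu=v_{K\mu}$, and write $L_u^\circ$ for the same operator with $\kappa^\circ$ in place of $\kappa$.

**Lemma 2.4.** *Every $g=K\mu\in V$ satisfies*
$$\|v_g\|_\ell\lesssim h^{-q}[g],\qquad\|g\|_{\ell+1}\lesssim h^{-12p}[g],\qquad\|g\|_N\lesssim\|\mu\|_{\rm var}\lesssim h^{-N-d-s}[g].$$

*Proof.* Put $\tau=11p$. Let $t\in\{\tau,\lceil m\rceil\}$, $r=N-1-t$ and $R=\max\{t,r+1\}$. Then $R\le N-\tau$, so $\|u\|_R\le1$.

Differentiate $\kappa^\circ(\Phi(x)-\Phi(y))\,\nu_u(x)\cdot\nu(y)$ at most $r$ times in $x$ and at most $t$ times in $y$. The result involves derivatives of $u$ up to order $R$, and derivatives of $\kappa^\circ$ up to order $N-1$, which are Lipschitz. It therefore differs from its value for $u=0$ by $O(\|u\|_R)$. Together with (2.1) this gives
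$$\|(L_u^\circ-L)\mu\|_t\lesssim\|u\|_R\,|\mu|_{-r},\qquad\|(L_u-L_u^\circ)\mu\|_t\lesssim h^{2p}|\mu|_{-r}.\tag{2.3}$$
By Lemma 2.2(a),
$$|\mu|_{-(N-1-\tau)}\lesssim h^{-d-1}|\mu|_{\tau-2m},\qquad|\mu|_{-(N-1-\lceil m\rceil)}\lesssim h^{-d-3/2}|\mu|_{-m}.\tag{2.4}$$
Hence (2.2) implies $|(L_u-L)\mu|_t\lesssim h^{1/2}|\mu|_{t-2m}$ for $t\in\{\tau,m\}$. By Lemma 2.3,
$$|L_u\mu|_\tau\asymp|\mu|_{\tau-2m},\qquad|L_u\mu|_m\asymp|\mu|_{-m},\qquad\langle\mu,L_u\mu\rangle\gtrsim|\mu|_{-m}^2\qquad(\mu\in\mathcal M).\tag{2.5}$$

Let $v=v_g$. From (2.5) and Lemma 2.2(a) we get $|v|_m\lesssim h^{\tau-m}|v|_\tau$. Inserting
$$|v|_\tau\le|v|_{-s}^{(m-\tau)/(m+s)}\,|v|_m^{(\tau+s)/(m+s)}$$
yields $|v|_m\lesssim h^{-m-s}[g]$. By convexity, $|v|_t\lesssim h^{-t-s}[g]$ for $-s\le t\le m$.

The choice $t=\lambda$ proves the first claim. The third follows from $\|\mu\|_{\rm var}\lesssim h^{-m}|\mu|_{-m}\lesssim h^{-m}|v|_m$.

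For the second claim let $|\alpha|\le\ell+1$. The functions $x\mapsto\partial^\alpha\kappa(\Phi(x)-y)\nu_u(x)$ are bounded in $C^{N-1-\tau}(\Gamma)$, uniformly in $y\in\mathbf R^d$. By (2.4) and (2.5),
$$\|g\|_{\ell+1}\lesssim|\mu|_{-(N-1-\tau)}\lesssim h^{-d-1}|v|_\tau\lesssim h^{-d-1-\tau-s}[g]\le h^{-12p}[g].\qquad∎$$

**Lemma 2.5.** *Let $r\in\{N-1,N\}$ and $f\in C^r(\Gamma)$, and put*
$$E_r(f)=h^{r-m}|f|_r+h^{-d-2}\|u\|_{\lceil m\rceil}|f|_m.$$
*There is a field $If=K\mu\in V$ with*
$$\|f-v_{If}\|_\ell\lesssim h^{m-\lambda}E_r(f),\qquad\|\mu\|_{\rm var}\lesssim h^{-m}E_r(f).$$

*Proof.* Lemma 2.2(c), applied to $L^{-1}f$, gives $\mu_0\in\mathcal M$ with
$$|f-L\mu_0|_m\lesssim h^{r-m}|f|_r,\qquad\|\mu_0\|_{\rm var}\lesssim h^{r-2m}|f|_r.$$
In particular $|\mu_0|_{-m}\lesssim|f|_m+h^{r-m}|f|_r$. So (2.2)–(2.4) give $|(L_u^\circ-L)\mu_0|_m\lesssim E_r(f)$. By (2.1),
$$|(L_u-L_u^\circ)\mu_0|_m\lesssim\|\kappa-\kappa^\circ\|_{\lceil m\rceil}\|\mu_0\|_{\rm var}\lesssim h^m\|\mu_0\|_{\rm var}.$$
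Thus $|f-L_u\mu_0|_m\lesssim E_r(f)$.

By the coercivity in (2.5), there is a unique $\mu\in\mathcal M$ with $\langle\mu',f-L_u\mu\rangle=0$ for all $\mu'\in\mathcal M$, and it satisfies
$$|\mu-\mu_0|_{-m}+|f-L_u\mu|_m\lesssim E_r(f).$$
The function $f-L_u\mu$ vanishes at all $x_i$. Both claims now follow from Lemma 2.2(a),(b). ∎

## 3 Newton's method for shape functions

### 3.1 Setting and algorithm

Let $F_0=\mathrm{Id}$ and $\Omega_k=F_k(\Omega_0)$. Given points $x_k^i\in\partial\Omega_k$, let $V_k$ be the span of the fields $\mathfrak v_k^i=\kappa(x_k^i-\cdot)\nu_{\partial\Omega_k}(x_k^i)$. The Newton step of [17] finds $g_k=\sum_iX_k^i\mathfrak v_k^i$ such that
$$\mathfrak D^2J(\Omega_k)(g_k)(\varphi)=-DJ(\Omega_k)(\varphi)\quad\text{for all }\varphi\in V_k,\tag{3.1}$$
and sets $F_{k+1}=(\mathrm{Id}+g_k)\circ F_k$. In matrix form (3.1) reads $H_kX_k=-l_k$.

The next points are chosen in one of two ways.

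- **Transport**, as in [17]: $x_{k+1}^i=x_k^i+g_k(x_k^i)$.
- **Refinement**: take any $h_{k+1}$-regular subset of $\partial\Omega_{k+1}$.

A shape with points is *discretely stationary* if its vector $l$ vanishes.

### 3.2 Convergence analysis for a fixed number of points

In this subsection $\kappa\in C^{\ell+1,1}$ is any compactly supported kernel. For $\ell=1$ this includes the $C^2$ Wendland kernel. For a shape $\Omega$ with points $x^i$ and normals $\nu^i$, define the *transport matrix* $T_{ij}=DJ(\Omega)(\dot{\mathfrak v}^{ij})$, where
$$\dot{\mathfrak v}^{ij}(y)=\big(\nabla\kappa(x^i-y)\cdot(\mathfrak v^j(x^i)-\mathfrak v^j(y))\big)\nu^i-\kappa(x^i-y)(I-\nu^i\otimes\nu^i)\,\partial\mathfrak v^j(x^i)^\top\nu^i.$$

Fix a bounded $C^1$ domain $\omega$ with points on its boundary. Let $H(U)$, $T(U)$, $l(U)$ belong to the image of this configuration under $\mathrm{Id}+U$, and put $M=-H^{-1}T$. Under transport, the iterates are the images under maps $\mathrm{Id}+U_k$, where $\mathrm{Id}+U_{k+1}=(\mathrm{Id}+g_k)\circ(\mathrm{Id}+U_k)$.

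**Theorem 3.1.** *Let $J$ be $\ell$-regular at $\omega$, let $l(0)=0$, and let $\|U_0\|_\ell$ be sufficiently small.*

*(i) Suppose that $H(0)$ is invertible and $M(0)$ has spectral radius less than one. Then (3.1) with transport is well defined and converges in $C^\ell$ to a discretely stationary $U_\infty$. Moreover*
$$\|U_k-U_\infty\|_\ell\asymp|X_k|,\qquad X_{k+1}=M(U_\infty)X_k+O(|X_k|^2).$$
*If the limit shape is stationary, the convergence is Q-quadratic.*

*(ii) Suppose that $H(0)+T(0)$ is invertible. Then the corrected method $(H_k+T_k)X_k=-l_k$ converges Q-quadratically to a discretely stationary configuration.*

*Proof.* Let $\mathcal J(U)=J(F(\omega))$, where $F=\mathrm{Id}+U$. The basis functions composed with $F$ are
$$e_i(U)=\kappa(F(x^i)-F(\cdot))\,\frac{\partial F(x^i)^{-\top}\nu^i}{|\partial F(x^i)^{-\top}\nu^i|}.$$
Near $0$ the maps $e_i:C^\ell\to C^\ell$ have Lipschitz derivatives, and $e_i'(U)e_j(U)=\dot{\mathfrak v}^{ij}\circ F$. A step with coefficients $X$ leads to $U^+=U+\sum X^je_j(U)$. Since $l_i(U)=\mathcal J'(U)e_i(U)$, Taylor's formula gives
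$$l(U^+)=l(U)+(H(U)+T(U))X+O(|X|^2).\tag{3.2}$$

(i) The maps $M$ and $X=-H^{-1}l$ are Lipschitz near $0$, and (3.2) yields
$$X(U^+)=M(U)X(U)+O(|X(U)|^2).\tag{3.3}$$
Choose a norm on $\mathbf R^n$ with $\|M(0)\|<\alpha<1$. Then $|X(U^+)|\le\alpha|X(U)|$ on a small ball around $0$. The total displacement is $\lesssim|X_0|/(1-\alpha)\lesssim\|U_0\|_\ell$, so the iterates stay in this ball and converge.

Summing the tail gives $\|U_k-U_\infty\|_\ell\lesssim|X_k|$, and $X(U_\infty)=0$ gives the reverse bound. The expansion now follows from (3.3). At a stationary shape $T=0$.

(ii) Now (3.2) gives $|X_{k+1}|\lesssim|X_k|^2$, and the same argument applies. ∎

Part (i), with $\omega$ equal to the limit shape, improves the superlinear conclusion of [17, Theorem 4.2] to a quadratic one for $1$-regular $J$ and $\kappa\in C^{2,1}$. Without stationarity of the limit, no such improvement is possible.

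**Example 3.2.** Let $J(\Omega)=\frac12\int_\Omega(|y|^2-1)\,dy$. Let $\omega$ be its minimiser, the unit ball, with one point $x$, and let $\kappa=\phi(|\cdot|)$ be positive definite. Then $a$ is the $L^2$ product. On the sphere, with $r=|x-y|$,
$$\mathfrak v\cdot\nu=\phi(r)\,x\cdot y,\qquad\dot{\mathfrak v}\cdot\nu=\tfrac r2\phi'(r)(\phi(0)-\phi(r))\,x\cdot y.$$
Neither function is identically zero, and only the second vanishes at $y=x$. So there is a smooth field $Z$ with $a(Z\cdot\nu,\mathfrak v\cdot\nu)=0$ and $a(Z\cdot\nu,\dot{\mathfrak v}\cdot\nu)=1$.

If $\|U_0-\varepsilon Z\|_1<\varepsilon^2$, then $X_0=O(\varepsilon^2)$ by Lemma 1.4. Hence $U_k=\varepsilon Z+O(\varepsilon^2)$ for all $k$, and (3.3) gives
$$X_{k+1}=\big(-\varepsilon/H(0)+O(\varepsilon^2)\big)X_k.$$
Since $l'(0)\ne0$, we have $X_0\ne0$ off a hypersurface. Thus there are open sets of initial data, arbitrarily close to the minimiser, on which convergence is exactly linear and the limit is not stationary.

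### 3.3 Convergence to the stationary shape

For the rest of Section 3 we impose Assumption 1.3 and use the kernels of Section 2, with $N>100p$. We write $\Omega_k=\Omega_{u_k}$. Since $\|u_k\|_0=o(h)$ in all cases below, $h$-regular subsets of $\partial\Omega_k$ project to $h$-regular subsets of $\Gamma$, with $2\rho$ in place of $\rho$.

**Lemma 3.3.** *Let $u$ satisfy (2.2), $\|u\|_\ell\le h^{N/2+12p}$ and $\|u\|_N\le B$, where $1\le B\le h^{-9p}$. Put $A=\mathfrak D^2J(\Omega_u)$. Then*
$$[g]\lesssim\sup_{\varphi\in V,\ [\varphi]=1}A(g,\varphi)\qquad\text{for all }g\in V.\tag{3.4}$$
*The Newton equation has a unique solution $g=K\mu\in V$. This solution and the new shape $\Omega_{u^+}$ satisfy*
$$\|g\|_\ell\lesssim h^{-12p}\big(\|u\|_\ell+h^{N-2p}B\big)\lesssim h^{N/2},\tag{3.5}$$
$$\|u^+\|_\ell\lesssim h^{N-3p+3}B,\qquad\|\mu\|_{\rm var}+\|u^+\|_N\lesssim h^{-2p}B.\tag{3.6}$$

*Proof.* Put $e=h^{N/2+12p}$. By Lemmas 1.4 and 2.4,
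$$|A(g,\varphi)-a(v_g,v_\varphi)|\lesssim eh^{-24p}[g][\varphi]\qquad(g,\varphi\in V).$$
In the spirit of Schatz [14], we test with $\varphi=g+I(Pv_g)$. By (2.2) we have $E_N(Pv_g)\lesssim[g]$. Lemma 2.5 then gives $[\varphi]\lesssim[g]$ and
$$A(g,\varphi)\ge\big(c-Ch^{m-\lambda-q}-Ceh^{-24p}\big)[g]^2\ge\tfrac c2[g]^2.$$
This proves (3.4). By Lemma 2.4, $[K\mu]$ is a norm on $\mathcal M$, so the discrete Hessian is invertible.

Next we compare the Newton direction $g$ with $g_I=I(-u)$. We have $2\lceil m\rceil\le N+p$ and $1\le B/e\le h^{-N}$. Hence (1.1) gives
$$\|u\|_{\lceil m\rceil}^2\lesssim eB(B/e)^{p/N}\le h^{N/2+11p}B.$$
It follows that $E_N(u)\lesssim h^{N-m}B$. By Lemma 2.5, $g_I=K\mu_I$ satisfies
$$\|u+v_{g_I}\|_\ell\lesssim h^{N-\lambda}B\le e,\qquad\|\mu_I\|_{\rm var}\lesssim h^{-d}B.$$
In particular $[g_I]\lesssim e$ and $\|g_I\|_\ell\lesssim h^{-12p}e$.

For $\varphi\in V$, the Newton equation and Lemmas 1.4 and 2.4 give
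$$A(g-g_I,\varphi)=-a(u+v_{g_I},v_\varphi)+O\big(e^2h^{-24p}[\varphi]\big).$$
Since $e^2h^{-24p}=h^N$, (3.4) and Lemma 2.4 yield
$$[g-g_I]\lesssim h^{N-\lambda-q}B.$$
Thus $[g]\lesssim\|u\|_\ell+h^{N-2p}B$, which proves (3.5). Lemma 2.4, applied to $g-g_I$, also gives
$$\|u+v_g\|_\ell\lesssim h^{N-\lambda-2q}B\le h^{N-3p+3}B,\qquad\|\mu\|_{\rm var}\lesssim h^{-d-2q}B=h^{-2p}B.$$
Now (3.6) follows from Lemma 1.2. ∎

We call $u$ *$(N,h)$-admissible* if
$$\|u\|_N\le h^{-4p},\qquad\|u\|_\ell\le h^{N/2+12p}.$$
Then (1.1) gives $\|u\|_{N-11p}\lesssim h^{11p/2-4p}=h^{3p/2}$. Since $3p/2>d+2$, condition (2.2) holds, and Lemma 3.3 applies with $B=h^{-4p}$. Put
$$\theta_N=\frac{2(N-7p)}{N+24p}=2-\frac{62p}{N+24p}.$$
We have $\theta_N>3/2$ for $N>100p$, and $\theta_N>7/4$ for $N>224p$. We can now state the main result.

**Theorem 3.4.** *Let Assumption 1.3 hold, let $N>100p$ be even, and fix a kernel of each even order. There is $\bar h>0$ such that the following holds for all $h_0\le\bar h$, all $(N,h_0)$-admissible $u_0$, and all choices of $h_k$-regular points on $\partial\Omega_k$.*

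*(i) Use the kernel of order $N$ in every step, and refine with $h_{k+1}=h_k^{\theta_N}$. Then every equation (3.1) is uniquely solvable, and $F_k$ converges to some $F_*\in\mathcal F$ with*
$$F_*(\Omega_0)=\Omega_*,\qquad\|u_k\|_\ell+d_{\mathcal F}(F_k,F_*)\lesssim\big(h_0^{N/2}\big)^{\theta_N^k}.$$

*(ii) Let $N>224p$ and $u_0\in C^\infty(\Gamma)$. There are orders $N=N_0\le N_1\le\dots$, independent of the points, with the following property. Use the mollified kernel of order $N_k$ in step $k$, and refine with $h_{k+1}=h_k^{\theta_{N_k}}$. Then every equation (3.1) is uniquely solvable, $F_k\to F_*$ with $F_*(\Omega_0)=\Omega_*$, and the R-order is at least two:*
$$\|u_k\|_\ell+d_{\mathcal F}(F_k,F_*)\lesssim\exp\big(-(2-o(1))^k\big).$$

*Proof.* (i) Let $u_k$ be $(N,h_k)$-admissible. By (3.6),
$$\|u_{k+1}\|_N\lesssim h_k^{-6p},\qquad\|u_{k+1}\|_\ell\lesssim h_k^{N-7p+3}=h_{k+1}^{N/2+12p+3/\theta_N}.\tag{3.7}$$
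Since $4\theta_N>6$, the function $u_{k+1}$ is $(N,h_{k+1})$-admissible if $\bar h$ is small. So the iteration is well defined.

By (3.5) and (1.2), $F_k\to F_*$ at the stated rate. Apply Lemma 1.2 to $u_k$ and $F_*\circ F_k^{-1}-\mathrm{Id}$. It shows that $F_*(\Omega_0)=\Omega_{u_*}$ with $\|u_*\|_\ell\lesssim h_k^{N/2}$ for all $k$. Hence $u_*=0$.

(ii) The induction in (i) also applies to mollified kernels. For each order $N'$, let $\bar h_{N'}$ be its threshold, decreased so that (3.5) implies $\|g\|_\ell\le h$.

Suppose that from some index on we use a fixed order $N'\ge N$, starting with admissible data and $h_k\le\bar h_{N'}$. All iterates are smooth, and
$$\|g_k\|_{N'+2}\lesssim h_k^{-p}\|\mu_k\|_{\rm var}\lesssim h_k^{-7p}.$$
Write $\theta=\theta_{N'}$ and $y_k=h_k^{4p}\|u_k\|_{N'+2}$. Lemma 1.2 gives
$$y_{k+1}\le C_{N'}\big(h_k^{4p(\theta-1)}y_k+h_k^{(4\theta-7)p}\big).$$
Since $\theta>7/4$, we get $y_k\to0$. Since $3/\theta>1$, (3.7) gives $\|u_k\|_\ell\le h_k^{(N'+2)/2+12p}$ for large $k$.

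So after finitely many steps $u_k$ is $(N'+2,h_k)$-admissible and $h_k\le\bar h_{N'+2}$. We then raise the order by two and repeat. All norms of the iterates have bounds independent of the points, so the switching indices can be fixed in advance.

We obtain $N_k\to\infty$ and $\theta_{N_k}\to2$, whence $(\log(1/h_k))^{1/k}\to2$. As $\|u_k\|_\ell\le h_k$ and $\|g_k\|_\ell\le h_k$, the proof ends as in (i). ∎

### 3.4 Stopping the refinement

We now keep the spacing fixed and transport the points. This is exactly the iteration of [17, Theorem 4.2].

**Theorem 3.5.** *Let Assumption 1.3 hold, let $\kappa$ have order $N>100p$, and let $h$ be sufficiently small. Start from an $(N,h)$-admissible $u_0$ with $h$-regular points. Then (3.1) with transport is well defined, and*
$$\|g_{k+1}\|_\ell\le h^{N-74p}\|g_k\|_\ell\qquad(k\ge1).$$
*The transformations converge in $\mathcal F$. The limit shape $\Omega_{u_\infty}$ is discretely stationary, and $\|u_\infty\|_\ell\lesssim h^{N-12p}$.*

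*Proof.* Let $\mathcal S$ be the set of $u$ with $\|u\|_N\le h^{-9p}$ and $\|u\|_\ell\le h^{N-12p}$. For $u\in\mathcal S$, (1.1) gives
$$\|u\|_{N-11p}\lesssim h^{2p-33p^2/N}\le h^{5p/3}.$$
So Lemma 3.3 applies with $B=h^{-9p}$, and $\varepsilon:=\|g\|_\ell\lesssim h^{N-24p}$.

*Step 1: contraction.* Suppose that two consecutive iterates $u,u^+$ lie in $\mathcal S$ and carry $h$-regular points. We mark objects of the second iterate by $+$. Put $z=u\nu+g\circ\Phi$ and $\Psi=\mathrm{id}+z$. Then $\|z\|_\ell\lesssim h^{N-24p}$, and every field $\chi$ satisfies
$$DJ(\Omega^+)(\chi)=j'(z)[\chi\circ\Psi]=j'(z)[\chi\circ\Phi]+O\big(\|z\|_\ell\,\varepsilon\,\|\chi\|_{\ell+1}\big).\tag{3.8}$$
For $\chi\in V$, the Newton equation and Taylor's formula give $j'(z)[\chi\circ\Phi]=O(\varepsilon^2\|\chi\|_\ell)$. Therefore
$$|DJ(\Omega^+)(\chi)|\lesssim h^{N-24p}\,\varepsilon\,\|\chi\|_{\ell+1}\qquad(\chi\in V).\tag{3.9}$$

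Take $\varphi^+\in V^+$ with $[\varphi^+]^+=1$. Let $\varphi\in V$ have the same coefficients, and put $\zeta=\varphi^+-\varphi$. Points and normals move by $O(\varepsilon)$, so Lemma 2.4 gives
$$\beta:=\|\zeta\|_{N-1}\lesssim h^{-N-p}\varepsilon\lesssim h^{-25p}.$$

This bound is large, but the normal component of $\zeta$ is well approximated from $V$. Indeed,
$$|v_\zeta|_{N-1}\lesssim h^{-9p}\beta,\qquad|v_\zeta|_m\lesssim\beta,\qquad\|u\|_{\lceil m\rceil}\lesssim h^{N-\lceil m\rceil-12p}.$$
Hence $E_{N-1}(v_\zeta)\lesssim h^{N-m-14p}\beta$. By Lemmas 2.5 and 2.4, the field $\xi=\zeta-Iv_\zeta$ satisfies
$$\|v_\xi\|_\ell\lesssim h^{N-15p}\beta,\qquad\|\xi\|_{\ell+1}\lesssim h^{-12p}\beta.$$

The field $\varphi^+-\xi=\varphi+Iv_\zeta$ lies in $V$, and its $C^{\ell+1}$ norm is $\lesssim h^{-37p}$. By (3.9),
$$|DJ(\Omega^+)(\varphi^+-\xi)|\lesssim h^{N-61p}\varepsilon.$$
By (3.8) and Lemma 1.4,
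$$|DJ(\Omega^+)(\xi)|\lesssim h^{N-24p}\|v_\xi\|_\ell+h^{2N-48p}\|\xi\|_{\ell+1}\lesssim h^{2N-60p}\beta\lesssim h^{N-61p}\varepsilon.$$
Now (3.4) at $u^+$ gives $[g^+]^+\lesssim h^{N-61p}\varepsilon$, and Lemma 2.4 yields
$$\|g^+\|_\ell\le h^{N-74p}\varepsilon,\qquad\|g^+\|_N\lesssim h^{-62p}\varepsilon.\tag{3.10}$$

*Step 2: the iterates stay in $\mathcal S$.* Two applications of Lemma 3.3 give $u_1,u_2\in\mathcal S$ and $\|u_2\|_N\lesssim h^{-8p}$. Suppose that $u_1,\dots,u_k\in\mathcal S$ carry regular points, $k\ge2$. Then (3.10) gives
$$\sum_{i=2}^k\|g_i\|_N\lesssim h^{N-86p}.$$
By (1.2) and Lemma 1.2, applied to $u_2$ and $F_{k+1}\circ F_2^{-1}-\mathrm{Id}$, we obtain $\|u_{k+1}\|_N\lesssim h^{-8p}$ uniformly in $k$. By (3.6), $\|u_{k+1}\|_\ell\le h^{N-12p}$. So $u_{k+1}\in\mathcal S$. The points have moved by $O(h^{N/2})$ in total, so they remain $h$-regular with a uniform constant.

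Convergence follows from (1.2), and the bound on $u_\infty$ from Lemma 1.2. Passing to the limit in $l_k=-H_kX_k$ gives discrete stationarity. ∎

**Remark 3.6.** Suppose that $\|u_0\|_N\le\bar h^{-4p}$ and $\|u_0\|_\ell\le\bar h^{N-7p}$. Given a target spacing $h\le\bar h$, choose the integer $k_0\ge0$ for which $h_0=h^{\theta_N^{-k_0}}$ lies in $(\bar h^{\theta_N},\bar h]$. Then $u_0$ is $(N,h_0)$-admissible. After $k_0=O(\log\log(1/h))$ steps with refinement, the iterate is $(N,h)$-admissible. Thus the starting condition of Theorem 3.5 is reached from a neighbourhood that does not depend on $h$.

## 4 Applications

### 4.1 Shape functions satisfying the assumption

**Example 4.1.** Let $f$ and $y_d$ be smooth on $\mathbf R^d$, and let $y_\Omega\in H_0^1(\Omega)$ solve $-\Delta y_\Omega=1$. The following functions are $1$-regular, by pull-back and the implicit function theorem; see [6, Chapter 5] for this and for the differentiation rules. Put $w=\partial_\nu y_{\Omega_*}$, which is negative by Hopf's lemma.

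(a) Let $J(\Omega)=\int_\Omega f$ and $\Omega_*=\{f<0\}$, with $\nabla f\ne0$ on $\Gamma$. Then $a(v,v)=\int_\Gamma\partial_\nu f\,v^2$. Assumption 1.3 holds with $s=0$ and $P=0$.

(b) Let $J(\Omega)=\int_\Omega(f-\frac12|\nabla y_\Omega|^2)$. At a smooth stationary shape, $a$ is the form of $w\Lambda w+b$, where $\Lambda$ is the Dirichlet-to-Neumann map and $b$ is a smooth function. This operator is elliptic, self-adjoint and bounded below. If it is injective, Assumption 1.3 holds with $s=0$ and $P=-2\Pi$, where $\Pi$ projects onto the finite-dimensional negative spectral subspace.

(c) Let $J(\Omega)=\frac12\int_\Omega(y_\Omega-y_d)^2$, where $y_d=y_{\Omega_*}$ in $\Omega_*$. Then $a(v,v)$ is the squared $L^2(\Omega_*)$ norm of the harmonic extension of $wv$, which is comparable to $|v|_{-1/2}^2$. The problem is ill-posed, and Assumption 1.3 holds with $s=1$ and $P=0$.

### 4.2 The $C^2$ Wendland kernel

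The experiments in [17] use $d=2$, $J(\Omega)=\int_\Omega f$ and $\phi(r)=(1-r)_+^4(4r+1)$, with a support radius $\sigma_k$ that changes during the iteration. Put $|v|_{2,\sigma}=\sigma^{-2}|v|_0+|v|_2$.

**Theorem 4.2.** *Let $d=2$, and let $J$ and $\Omega_*$ be as in Example 4.1(a). In step $k$ use the kernel $\phi(|\cdot|/\sigma_k)$ and $h_k$-regular points, where $h_k=\sigma_{k+1}=\sigma_k^{14/13}$.*

*For every $B_0$ there is $\bar\sigma>0$ such that the following holds if $\sigma_0\le\bar\sigma$ and $|u_0|_{2,\sigma_0}\le B_0$. Every equation (3.1) is uniquely solvable, and $F_k\to F_*$ with*
$$F_*(\Omega_0)=\Omega_*,\qquad d_{\mathcal F}(F_k,F_*)\lesssim\big(\sigma_0^{2/13}\big)^{(14/13)^k}.$$

*Proof.* We consider one step and drop the index; constants are independent of $\sigma$. Put $\gamma=\sigma/h$, $B=|u|_{2,\sigma}$ and $\delta=\sigma^{1/2}B$. The scaled Sobolev inequality gives $\sigma^{-1}\|u\|_0+\|u\|_1\lesssim\delta$. We claim that $\delta\gamma^6\le1$ implies unique solvability and
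$$|u^+|_{2,h}\le CB,\qquad\|g\|_1\lesssim\gamma^{-2}.\tag{4.1}$$
Granting this, induction gives $B_k\le C^kB_0$ and $\delta_k\gamma_k^6\le C^kB_0\sigma_k^{1/26}\le1$, provided $\bar\sigma$ is small. The theorem then follows from (1.2) and Lemma 1.2, as in Theorem 3.4.

*Step 1: the reference curve.* Normalise the kernel as $\kappa=\sigma^3\phi(|\cdot|/\sigma)$. By [18, Theorem 10.35], its native norm satisfies
$$\|G\|_{\mathcal H}^2\asymp\int(\sigma^{-2}+|\xi|^2)^{5/2}|\hat G|^2\,d\xi.$$
The trace theorem on the curves $\sigma^{-1}\Gamma$, whose geometry is uniformly bounded, shows that the trace norm of $\mathcal H$ is uniformly equivalent to $|\cdot|_{2,\sigma}$.

For $c\in\mathbf R^n$ put $G_c=\sum c_i\kappa(x_i-\cdot)\nu(x_i)$ and $v_c=\nu\cdot G_c|_\Gamma$. By the reproducing property, $G_c$ has the least norm among all fields with the same normal components at the $x_i$. Hence
$$|G_c|_{2,\sigma}\lesssim\|G_c\|_{\mathcal H}\lesssim|v|_{2,\sigma}\qquad\text{whenever }v(x_i)=v_c(x_i)\text{ for all }i.\tag{4.2}$$

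Let $b_i$ be disjointly supported bumps of width $\asymp h$ with $b_i(x_i)=1$. Taking $v=\sum v_c(x_i)b_i$ in (4.2) gives $\|G_c\|_{\mathcal H}\lesssim h^{-2}|v_c|_0+h^{-1}|v_c|_1$. Since $|v_c|_1^2\lesssim|v_c|_0\|G_c\|_{\mathcal H}$, the last term can be absorbed. Moreover
$$|c|^2=\Big(G_c,\sum c_ib_i\nu(x_i)\Big)_{\mathcal H}\lesssim h^{-3/2}|c|\,\|G_c\|_{\mathcal H}.$$
Thus
$$|G_c|_{2,\sigma}\lesssim h^{-2}|v_c|_0,\qquad|c|\lesssim h^{-7/2}|v_c|_0.\tag{4.3}$$

Let $v_{c^*}$ interpolate $-u$ at the $x_i$. By (4.2) and Poincaré's inequality between consecutive points,
$$|G_{c^*}|_{2,\sigma}\lesssim B,\qquad|u+v_{c^*}|_0\lesssim h^2B.$$

*Step 2: the perturbed curve.* Let $g_c\in V$ have coefficients $c$, and put $w_c=g_c\circ\Phi$. Define $S(y)=\sigma^3\sum_{|y-x_i|\le2\sigma}|c_i|$. Each sum has $O(\gamma)$ terms, so Cauchy–Schwarz and (4.3) give
$$|S|_0+\sigma^{1/2}\sup_{\mathbf R^2}S\lesssim\gamma^4|v_c|_0.$$
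We have $|\nabla^r\kappa|\lesssim\sigma^{3-r}$ for $r\le3$. Therefore, with primes denoting arc length derivatives, the difference $W=w_c-G_c$ satisfies
$$|W|\lesssim\delta S,\qquad|W''|\lesssim(\delta\sigma^{-2}+\sigma^{-1}|u''|)S$$
pointwise. Together with (4.3) this yields
$$|w_c-G_c|_{2,\sigma}\lesssim\delta\gamma^4\sigma^{-2}|v_c|_0,\quad|w_c|_0+\sigma|w_c|_1\lesssim\gamma^2|v_c|_0,\quad\|g_c\|_1\lesssim\sigma^{-3/2}\gamma^4|v_c|_0.\tag{4.4}$$

*Step 3: the Newton equation.* Let $Q$ be the rotation taking the unit tangent to $\nu$. Then
$$j'(u\nu)[\psi]=\int_\Gamma f(\Phi)\,\psi\cdot Q\Phi',\qquad j''(u\nu)[w,\psi]=\int_\Gamma(\nabla f(\Phi)\cdot w)\,\psi\cdot Q\Phi'+f(\Phi)\,\psi\cdot Qw'.$$
Since $f=0$ on $\Gamma$, (4.4) gives, for all $c,\tilde c\in\mathbf R^n$,
$$j''(u\nu)[w_c,w_{\tilde c}]=a(v_c,v_{\tilde c})+O(\delta\gamma^4|v_c|_0|v_{\tilde c}|_0),$$
$$j'(u\nu)[w_{\tilde c}]=a(u,v_{\tilde c})+O(\delta\gamma^4|u|_0|v_{\tilde c}|_0).$$
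The form $a$ is equivalent to the $L^2$ product, and $\delta\gamma^4\le\gamma^{-2}$ is small. So the Newton equation has a unique solution $c$, and $|v_c|_0\lesssim|u|_0\le\sigma^2B$. Testing with $\tilde c=c-c^*$ gives
$$|v_c-v_{c^*}|_0\lesssim h^2B+\gamma^{-2}\sigma^2B\lesssim h^2B.$$

By (4.3) and (4.4) we get $\|g_c\|_1\lesssim\gamma^{-2}$, and $z=u\nu+w_c$ satisfies
$$|z|_{2,\sigma}\lesssim B,\qquad|z\cdot\nu|_0\lesssim h^2B.$$
In particular $\|z\|_1\lesssim\delta$. Finally, (1.3) and the chain rule give
$$|u^+|_2\lesssim|z|_2\lesssim B,\qquad|u^+|_0\lesssim|z\cdot\nu|_0+\delta|z|_0\lesssim h^2B.$$
This is (4.1). ∎

## Conclusion

Approximate normal functions do not by themselves prevent convergence of order two. With a fixed number of points, the linear term in the error comes from the transport matrix and can be removed. With refinement, the unmodified Newton step reaches the exact stationary shape with R-order up to two.

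Our results are local, and they assume exact evaluation of the shape derivatives. We have not optimised the threshold $N>100p$ or the order $14/13$. We do not claim a Q-quadratic rate under refinement.

## Appendix

*Proof of Lemma 2.2.* Let $b_i=\chi((\cdot-x_i)/h)$, where $\chi\in C_c^\infty$ satisfies $\chi(0)=1$ and has such small support that the $b_i$ are disjointly supported. Then
$$\Big|\sum c_ib_i\Big|_t\lesssim h^{(d-1)/2-t}|c|$$
for integers $t\ge0$, and by convexity for all $t\ge0$. Let $\Pi_h$ be the spectral projection of $(1-\Delta_\Gamma)^{1/2}$ onto $[1,1/h]$.

(a) Testing $\mu=\sum c_i\delta_{x_i}$ with $\sum c_ib_i$ gives $|c|\lesssim h^{(d-1)/2-t}|\mu|_{-t}$. The first claim follows since $n\lesssim h^{1-d}$.

For $f\in H^r$ we have $|\langle\mu,\Pi_hf\rangle|\le h^{r-t}|\mu|_{-t}|f|_r$. Put $\tilde f=f-\Pi_hf$. Sobolev's inequality on disjoint balls of radius $\asymp h$ gives
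$$h^{(d-1)/2}\Big(\sum\tilde f(x_i)^2\Big)^{1/2}\lesssim|\tilde f|_0+h^d|\tilde f|_d\lesssim h^r|f|_r.$$
So $|\langle\mu,\tilde f\rangle|\lesssim h^{r-t}|\mu|_{-t}|f|_r$ as well, which proves the second claim.

(b) The case $t=0$ is the estimate for functions with scattered zeros, valid for $\lfloor m\rfloor>(d-1)/2$; see [11] and, for manifolds, [4, Section 4.2]. The other cases follow by convexity.

(c) Applying (b) to $f-\sum f(x_i)b_i$ gives
$$|f|_0\lesssim h^m|f|_m+\max_i|f(x_i)|\qquad(f\in H^m).$$
By the Hahn–Banach theorem in $H^m\times\mathbf R^n$, we can write $\Pi_h\xi=\xi'+\mu$ with $\mu\in\mathcal M$ and
$$h^{-m}|\xi'|_{-m}+\|\mu\|_{\rm var}\lesssim|\Pi_h\xi|_0\le h^{-t}|\xi|_{-t}.$$
Since $|\xi-\Pi_h\xi|_{-m}\le h^{m-t}|\xi|_{-t}$, the claim follows. ∎

*Proof of Lemma 2.3.* Expand $\phi$ at $0$ up to degree $2m=N+d$. The remainder contributes an integral kernel in $W^{2m,\infty}(\Gamma\times\Gamma)$, hence a Hilbert–Schmidt operator $H^{t-2m}\to H^t$ for $0\le t\le2m$. Even powers of $|x-y|$ contribute smooth kernels.

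For odd $i$, the kernel $|x-y|^i\nu(x)\cdot\nu(y)$ has an expansion in homogeneous terms in local coordinates. It therefore defines a classical pseudodifferential operator of order $-i-(d-1)$; see [8, Chapter 7]. Its principal symbol is the Fourier transform of $|z|^i$ on $\mathbf R^{d-1}$, which is a nonzero multiple of $|\xi|^{-i-d+1}$.

The first odd power is $i=N+1$. Hence $L:H^{t-2m}\to H^t$ is a compact perturbation of a nonzero multiple of $(1-\Delta_\Gamma)^{-m}$, and so it is Fredholm of index zero.

As $t$ decreases, the null space can only grow, and the annihilator of the range can only shrink. Their dimensions agree, so the null space is independent of $t$. Taking $t=2m$ shows that it lies in $L^2(\Gamma)$.

The function $\hat\kappa^\circ$ is nonnegative, analytic and not identically zero, hence positive almost everywhere. For $0\ne\mu\in L^2(\Gamma)$, regarded as a measure on $\mathbf R^d$, we get
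$$\langle\mu,L\mu\rangle=(2\pi)^{-d}\int\hat\kappa^\circ\,|\widehat{\nu\mu}|^2\,d\xi>0.$$
So $L$ is an isomorphism and its form is nonnegative. The Cauchy–Schwarz inequality for this form gives $|\mu|_{-m}^2\lesssim|L\mu|_m^2\lesssim\langle\mu,L\mu\rangle$. ∎
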